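# MINIMUM s-t CUT OF A PLANAR UNDIRECTED NETWORK BY HALVING THE DISTANCE FROM s TO t

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a simple planar undirected network with $n$ vertices, terminals $s,t$, and edge costs from a set $L$ of positive reals. We give a short proof of Reif's theorem that a minimum s-t cut can be found in time $O(n\log^2 n)$. The time falls to $O(n\log n\log\log n)$ when the costs are integers $\le n^{O(1)}$, and to $O(n\log n)$ when they are all equal.

The usual proof finds a shortest dual path that some minimum cut crosses once, cuts the dual open along it, and uncrosses shortest paths in the resulting graph. Our proof needs neither that path nor any cutting open. One lemma shows that either a certain cut is minimum, or a minimum cut survives one of two contractions. Each contraction at least halves the distance from $s$ to $t$, measured in edges.

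**Key words.** planar network, minimum s-t cut, parity, contraction

## 1. Introduction

Minimum cuts of a planar network can be found by shortest path computations in its dual. Itai and Shiloach [9] used $O(n)$ such computations, and Reif [15] reduced the work to that of $O(\log n)$ of them. Later algorithms take time $O(n\log n)$ (see [7]) and $O(n\log\log n)$ [10], using heavier machinery. Our aim is a simpler proof of Reif's bound.

Let $Q_L(m)$ bound the time of Dijkstra's algorithm [4], priority queue included, on a graph with $m$ edges and costs in $L$. As is implicit in [15], we take this bound to satisfy $Q_L(a)+Q_L(b)\le Q_L(a+b)$ and $Q_L(2m)=O(Q_L(m))$. The machine is a unit cost RAM. Reif's main result [15, Theorem 6 and Corollary 4] is the time bound $O(Q_L(n)\log n)$, with the three special cases in the abstract. We prove all of these bounds by a different recursion.

The simplest earlier proof known to us is Reif's in its modern form (see [6] and [12, § 2.7]). It has four parts:

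1. Some minimum cut crosses a shortest dual path $\mu$ from $s$ to $t$ only once.
2. When the dual is cut open along $\mu$, such cuts become paths between the two copies of $\mu$.
3. These paths can be chosen not to cross, so the middle one divides the problem.
4. The subproblems overlap, but their total size is controlled by merging chains of dual edges.

Parts 3 and 4 can be replaced by a multiple-source shortest path algorithm, which then needs its own proof; see [3], [14] for simplified ones.

The work closest to ours is that of Italiano and Sankowski [11] and Kaplan and Nussbaum [13]. In pursuit of faster algorithms, they showed that the dual path need not be shortest if its crossings are counted modulo 2. This removes part 1 but adds to the other parts. In [11, § 2.1], for example, two cut-open copies of the dual are glued together, paths are matched to cycles by cases, two noncrossing lemmas are proved, and part 4 is quoted from earlier work.

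We take divide and conquer from [15] and the use of parity from [11], [13], in the form used for surface graphs in [2]. What is new, to our knowledge, is the choice of subproblems. A cheapest odd closed walk through a given face consists of a cut and a remainder. We contract one side of the cut *together with the boundaries of all faces on the remainder*. The result is an ordinary minimum cut instance with terminals at most half as far apart.

Parts 1 and 2 then disappear, part 3 becomes a single exchange of paths, and part 4 becomes a sum of vertex degrees. No left and right sides of a path have to be distinguished. We assume neither triconnectivity nor uniqueness of shortest paths. Edges are never merged, so all edge costs stay in $L$.

Section 2 fixes notation, and § 3 recalls the description of cuts by parity. Section 4 proves the dividing lemma, § 5 gives the algorithm and its running time, and § 6 concludes.

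## 2. Preliminary definitions

**2.1. Graphs.** Graphs are undirected and may have multiple edges. A *walk* may repeat vertices and edges, and may consist of a single vertex. A *path* repeats no vertex. A *cycle* is a nonempty closed walk that repeats no edge, and no vertex except its start. We identify a cycle with its edge set. For a vertex set $X$, let $E(X)$ be the set of edges with both ends in $X$, and $\delta(X)$ the set with exactly one. Call $\delta(X)$ a *bond* if $X$ and its complement induce nonempty connected subgraphs.

**2.2. Networks and cuts.** A *network* $N=(G,c,s,t)$ consists of a connected loopless graph $G$, positive edge costs $c$, and distinct vertices $s,t$. The remaining vertices are *inner*. The cost of an edge set or walk is the sum of its edge costs, counted with multiplicity. Let $k(N)$ be the least number of edges on an s-t path.

An *s-t cut* is an edge set that meets every s-t path. A minimum cost s-t cut is a bond: after its removal, restoring any one of its edges must join the component of $s$ to that of $t$, so there are no other components.

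For an edge set $F$, obtain $N/F$ by contracting $F$ and discarding loops. All other edges keep their names and costs. Call $N/F$ *void* if $s$ and $t$ have merged. If it is not void, each of its s-t cuts is an s-t cut of $N$. Conversely, if an s-t cut $\delta(X)$ of $N$, with $s\in X$ and $t\notin X$, is disjoint from $F$, then $N/F$ is not void and $\delta(X)$ is an s-t cut of it.

**2.3. Planar networks and duals.** From now on $G$ is embedded in the plane. The *dual* has the faces of $G$ as vertices and has the same edges as $G$. Each edge joins the two faces it borders, which may coincide. We use two textbook facts about connected plane graphs (see [1, Chap. 10]).

(A) The dual is connected, and its cycles are exactly the bonds of $G$.

(B) The edges bordering a face form a connected subgraph of $G$.

For a dual walk $R$, let $B(R)$ be the set of all edges that border a face visited by $R$. Consecutive faces of $R$ share an edge, so by (B), *the edges of $B(R)$ form a connected subgraph of $G$*.

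An embedding is stored as a cyclic list of edges at each vertex. From these lists the dual can be built in linear time. A connected subgraph can also be contracted in linear time, keeping a plane embedding, by splicing the lists along a spanning tree of the subgraph.

## 3. Odd closed walks

This section contains known material (compare [2], [11], [13]), with proofs. Fix an s-t path $P$ in $G$. A dual walk is *odd* or *even* according to the number of times it uses edges of $P$.

PROPOSITION 1. *Every odd dual cycle is a bond with $s$ and $t$ on opposite sides. The minimum s-t cuts are exactly the cheapest odd closed walks of the dual.*

*Proof.* The path $P$ has an odd number of edges in $\delta(X)$ exactly when $X$ contains just one of $s,t$. With (A), this gives the first claim and shows that the minimum s-t cuts are the cheapest odd cycles.

An odd closed walk that repeats no face except its start is a cycle, since going back and forth along one edge is even. Any other odd closed walk splits at a repeated face into two cheaper closed walks, one of which is odd. So the cheapest odd closed walks are cycles. □

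PROPOSITION 2. *If $G$ has $m$ edges and costs in $L$, a cheapest odd walk from a given face $f$ to itself can be found in time $O(Q_L(m))$.*

*Proof.* Such a walk exists, because the dual is connected and has an odd cycle. Run Dijkstra's algorithm from $(f,0)$ to $(f,1)$ on the pairs (face, parity so far), where crossing an edge flips the parity if that edge is in $P$. This graph has $2m$ edges, with costs in $L$. □

## 4. Dividing by contraction

Let $e$ be an edge of $P$, let $f$ be a face bordered by $e$, and let $W$ be a cheapest odd walk from $f$ to $f$.

Follow $W$ until some face $w$ first appears for a second time. Let $C$ be the subwalk between these two visits to $w$, and let $R$ be the closed walk left when $C$ is removed from $W$. Then $R$ visits both $f$ and $w$, and may consist of the single face $f=w$.

If $C$ were even, $R$ would be odd and cheaper than $W$. So $C$ is an odd cycle and $R$ is even. By Proposition 1, $C$ is a bond with sides $S\ni s$ and $T\ni t$. Put

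$$F_s=E(S)\cup B(R),\qquad F_t=E(T)\cup B(R).$$

The exchange in the next proof is the familiar one for shortest nontrivial cycles, as in Thomassen [16].

LEMMA 1. *If $C$ is not a minimum s-t cut, then some minimum s-t cut is disjoint from $F_s$ or from $F_t$.*

*Proof.* Among the minimum s-t cuts, choose $D$ with the fewest edges outside $C$. It is an odd dual cycle with $c(D)<c(C)$.

If $D$ had an edge in $B(R)$, it would share a face with $R$. Inserting $D$ into $R$ at that face would give an odd walk from $f$ to $f$ of cost $c(R)+c(D)<c(W)$. Hence $D$ is disjoint from $B(R)$.

It remains to show that $D$ cannot contain both an edge $a\in E(S)$ and an edge $b\in E(T)$. Suppose it does. Removing $a$ and $b$ from $D$ leaves two disjoint dual paths, possibly single faces. For each of these paths $A$, the connected subgraph $B(A)$ contains $a$ and $b$, and therefore contains an edge of $\delta(S)=C$. So each of the two paths visits a face of $C$. Call these faces $u$ and $v$.

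The faces $u,v$ divide $D$ into two paths, one containing $a$ and the other $b$. Their parities differ, since $D$ is odd. Let $C'$ be an arc of $C$ between $u$ and $v$ that is a subwalk of $W$, and let $D'$ be the one of the two paths with the same parity as $C'$.

Replacing $C'$ by $D'$ in $W$ gives an odd walk from $f$ to $f$, so $c(C')\le c(D')$. Replacing $D'$ by $C'$ in $D$ therefore gives an odd closed walk of cost at most $c(D)$. By Proposition 1 this is a minimum s-t cut. It has lost $a$ or $b$ and gained only edges of $C$, contrary to the choice of $D$. □

The cut $C$ may lie far from $e$, so contracting one of its sides need not bring $s$ and $t$ much closer. This is why we contract $B(R)$ as well.

LEMMA 2. *Contracting $F_s$ merges into $s$ one connected set of vertices, which includes $S$ and both ends of $e$, and merges nothing else. The same holds for $F_t$, $t$ and $T$.*

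*Proof.* The subgraph $B(R)$ is connected. It contains $e$, since $R$ visits $f$. It contains an edge of $C$, since $R$ visits $w$, and so it meets both $S$ and $T$. Each of $S,T$ induces a connected subgraph, whose union with $B(R)$ is therefore connected. □

## 5. The minimum s-t cut algorithm

We apply § 4 to the middle edge of a path found by breadth-first search.

RECURSIVE ALGORITHM CUT($N$).

**input** a plane network $N=(G,c,s,t)$.

1. Find an s-t path $P=e_1,\dots,e_k$ with $k=k(N)$, and let $e=e_{\lceil k/2\rceil}$.
2. Compute $W$, and from it $C$, $F_s$ and $F_t$, as in § 4.
3. Call CUT on each of $N/F_s$ and $N/F_t$ that is not void.
4. **Return** the cheapest among $C$ and the cuts returned in step 3.

THEOREM 1. *Let the plane network $N$ have $n$ vertices and $m$ edges. Then* CUT($N$) *returns a minimum s-t cut. The recursion has depth at most $\log_2 n$, and the networks at any one depth have at most $4m$ edges in total.*

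*Proof.* By Lemma 2, the part of $P$ after $e$ connects the terminals of $N/F_s$, and the part before $e$ connects those of $N/F_t$. Each part has at most $k/2$ edges. Thus the positive integer $k<n$ is at least halved in every recursive call, which bounds the depth.

Every candidate in step 4 is an s-t cut of $N$. If $C$ is not minimum, then by Lemma 1 and § 2.2 a minimum s-t cut of $N$ survives in a network passed to step 3. By induction on $k$, that call returns a cut of no greater cost.

By Lemma 2 again, the inner vertices of $N/F_s$ are inner vertices of $N$ lying in $T$, those of $N/F_t$ are inner vertices of $N$ lying in $S$, and all of them keep their degrees. So at any one depth, each input vertex is inner in at most one network, and the degrees of all inner vertices sum to at most $2m$.

A network that makes a recursive call has $k\ge2$, so each of its edges has an inner end. The networks at one depth that make calls therefore have at most $2m$ edges in total. Each makes at most two calls, on networks no larger than itself. Hence the next depth has at most $4m$ edges. □

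THEOREM 2 (Reif [15]). *A minimum s-t cut of a simple planar undirected graph with $n$ vertices and edge costs from a set $L$ of positive reals can be computed in time $O(Q_L(n)\log n)$.*

*Proof.* If $t$ is not in the component of $s$, return the empty cut. Otherwise embed that component in linear time [8] and call CUT. Euler's formula gives $m\le 3n$.

Costs are never changed, so Proposition 2 applies in every call. All other work within a call is linear. A call on $m'$ edges thus takes time $O(Q_L(m'))$, apart from its recursive calls. By Theorem 1, each of the $O(\log n)$ depths takes time $O(Q_L(4m))=O(Q_L(n))$. □

Edges of cost zero, which [15] introduces to obtain triconnectivity, may be deleted at the start and added to the cut at the end.

COROLLARY 1. *The time in Theorem 2 is $O(n\log^2 n)$ for arbitrary positive costs, $O(n\log n\log\log n)$ for positive integer costs $\le n^{O(1)}$, and $O(n\log n)$ for equal costs.*

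*Proof.* A binary heap gives $Q_L(m)=O(m\log m)$. In the integer case all keys are $\le n^{O(1)}$, and a priority queue on such keys takes time $O(\log\log n)$ per operation ([5]; see [17] for a deterministic version in linear space). For equal costs, breadth-first search gives $Q_L(m)=O(m)$. □

## 6. Conclusion

Reif's bounds follow from one exchange argument and a recursion that halves the distance between the terminals. Lemmas 1 and 2 use planarity only through facts (A) and (B).

The known improvement to $O(n\log n)$ for all positive costs also carries over. Following [16], take a shortest path tree of the dual rooted at $f$. For each dual edge $xy$, let $W_{xy}$ follow the tree from $f$ to $x$, cross the edge, and follow the tree from $y$ back to $f$. Summed over the steps $xy$ of $W$, the parities of the tree paths cancel. So some step gives an odd $W_{xy}$, and this walk costs no more than $W$. The cheapest odd $W_{xy}$ can therefore serve as $W$, and it is found from the tree in linear time. The tree itself takes linear time by the algorithm of [7] for planar graphs with nonnegative costs.
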